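\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\dk}{\mathbf{d}_1}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Long time behavior of the monotone master equation\\ with degenerate individual and common noise}
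\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\bigskip

\begin{abstract}
We study the master equation of a mean field game on the torus as the horizon becomes large. The couplings are continuous, Lipschitz in space and monotone in the sense of Lasry and Lions. The Hamiltonian has a bounded, uniformly positive Hessian in the momentum and a subquadratic space derivative. The individual and the common noise have $C^{1,1}$ coefficients, which may depend on the state and degenerate in any way. We prove that the solution, which is defined through approximate equilibria and may be set-valued, converges modulo additive constants to a weak solution of the ergodic master equation. The convergence holds for a pseudo-distance between monotone graphs, for the space gradient on the support of any measure, and uniformly in space for any measure with full support. Examples show that neither the constants nor the restriction on the support can be removed. For an elliptic individual noise and no common noise, we obtain the full convergence theorem of Cardaliaguet and Porretta under a sharp Dini condition on the running cost, with no differentiability in the measure.
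\end{abstract}

Consider a continuum of players on the torus $\T^d=\R^d/\mathbb Z^d$, each of whom controls a state
\begin{equation}\label{state}
dX_t=\alpha_t\,dt+\sigma(X_t)\,dB_t+\sigma_0(X_t)\,dW_t
\end{equation}
and pays
$$
\E\Big[\int_0^T\big(L(X_t,\alpha_t)+F(X_t,m_t)\big)dt+G(X_T,m_T)\Big].
$$
The Brownian motion $B$ belongs to the player, the Brownian motion $W$ is shared by all, and $m_t$ is the distribution of the players given $W$. This is a mean field game (MFG) in the sense of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. Set $H(x,p)=\sup_v\{-p\cdot v-L(x,v)\}$ and $a=\frac12(\sigma\sigma^\top+\sigma_0\sigma_0^\top)$. Without common noise, equilibria are described by the system
\begin{equation}\label{MFG}
\left\{\begin{array}{l}
-\partial_tu-a:D^2u+H(x,Du)=F(x,m(t)),\\
\partial_tm-D^2:(am)-\dive(mH_p(x,Du))=0,\\
m(0)=m_0,\qquad u(T,\cdot)=G(\cdot,m(T)).
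\end{array}\right.
\end{equation}
In general, the value $U(-T,x,m_0)$ of a player who starts at $x$ formally solves the master equation
\begin{equation}\label{master}
-\partial_tU+\mathcal N[U]=F(x,m)\quad\text{for }t<0,\qquad U(0,x,m)=G(x,m),
\end{equation}
where, with the derivatives of \cite{CDLL},
\begin{align*}
\mathcal N[U]={}&-a(x):D^2_xU+H(x,D_xU)+\int D_mU(y)\cdot H_p(y,D_xU(t,y,m))\,dm(y)\\
&-\int\big(a(y):D_yD_mU(y)+\sigma_0(x)\sigma_0(y)^\top:D_xD_mU(y)\big)dm(y)\\
&-\frac12\iint\sigma_0(y)\sigma_0(y')^\top:D^2_{mm}U(y,y')\,dm(y)dm(y').
\end{align*}

The long time behavior of \eqref{master} was first described by Cardaliaguet and Porretta \cite{CP}. For $\sigma=\sqrt2I_d$, $\sigma_0=0$ and smooth monotone couplings, their main theorem \cite[Theorem 5.1]{CP} gives a constant $\bar\lambda$ such that
\begin{equation}\label{CPthm}
U(t,x,m)+\bar\lambda t\quad\text{converges, uniformly in $(x,m)$, as }t\to-\infty,
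\end{equation}
and the limit solves an ergodic master equation. Cardaliaguet, Maillet and Yan \cite{CMY} extended this to a constant common noise, keeping the elliptic individual noise; see also \cite{Rd} for a problem in the whole space. Related results for the MFG system allow mildly non-monotone couplings \cite{CiP}, small interactions \cite{CCDE} or a fractional diffusion \cite{EJP}. This line of work goes back to \cite{CLLP} and rests on the exponential turnpike property, which comes from the mixing produced by the individual noise.

When the noise degenerates there is no mixing to rely on. For first order monotone games, Cardaliaguet \cite{C13} obtained the limit of $u/T$. Strong displacement monotonicity, which is a convexity condition in the state, can take the place of the noise \cite{CM,TZ}. For potential games one can work with a Hamilton-Jacobi equation in the space of measures, which has a comparison principle; its long time behavior is studied in \cite{CMa,BZ}. On the other hand, a single strictly convex Hamilton-Jacobi equation needs no mixing at all. Convergence was proved in the first order case by Fathi \cite{F} (see also \cite{BS,DS}), and for degenerate diffusions by Cagnetti, Gomes, Mitake and Tran \cite{CGMT}.

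We show here that the monotone master equation does not need mixing either. The coefficients $\sigma$ and $\sigma_0$ are arbitrary $C^{1,1}$ matrices. The Hamiltonian satisfies a weaker form of the assumptions of \cite{CP}, and $F$, $G$ are only continuous, monotone and Lipschitz in $x$. Classical solutions cannot be expected in this generality. We therefore define the solution, possibly set-valued, as the set of limits of the values of approximate equilibria. This set is never empty and contains the classical solution when there is one. Our statements hold for all of its elements.

Our main result (Theorem \ref{thm.main}) is that the solution converges to a weak solution $\chi$ of the ergodic master equation, for a pseudo-distance which ignores additive constants. Moreover, for every probability measure $m$ and every $1\le r<\infty$,
$$
D_xU(t,\cdot,m)\longrightarrow D_x\chi(\cdot,m)\qquad\text{in }L^r(\supp m,dx),
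$$
and, if $m$ has full support,
$$
U(t,x,m)-\int_{\T^d}U(t,y,m)\,dy\longrightarrow\chi(x,m)\qquad\text{uniformly in }x.
$$
If $F$ is strictly monotone, the equilibrium flows converge as well (Corollary \ref{cor.flows}).

The differences with \eqref{CPthm} cannot be avoided. With smooth data and no noise, $U+\lambda t$ can be unbounded for every $\lambda$, and the normalized solution can oscillate forever away from the support of $m$ (Proposition \ref{prop.examples}). They disappear when $\sigma$ is elliptic and there is no common noise. In that case we prove \eqref{CPthm} itself, assuming only that $F$ is Dini continuous in $m$, and we show that this condition is sharp (Theorem \ref{thm.elliptic}). This contains the main theorem of \cite{CP}. We give no rate in Theorem \ref{thm.main}, and we do not discuss the additive constants in the presence of a common noise.

Let us describe the proof. As pointed out in \cite{CP}, a basic obstacle is the lack of a comparison principle for \eqref{master}. As a substitute we use
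$$
\DD(U,V)^2=\sup_{m,m'}\int_{\T^d}\big(V(x,m')-U(x,m)\big)\,d(m-m')(x).
$$
The expression under the supremum is the one used by Lions and by Bertucci \cite{B} to prove uniqueness. We observe that $\DD$ satisfies the triangle inequality, that the master equation does not increase it, and that the orbits are precompact. As for Hamilton-Jacobi equations, convergence then follows once we know that the solution varies slowly with the horizon. The key estimate (Theorem \ref{thm.slow}) is, for large $T$,
$$
\DD\big(U(-T),U(-T-h)\big)^2\le C\,h\,T^{-1/4}.
$$
To prove it we run one of the two games slightly faster, an idea taken from weak KAM theory \cite{F,DS}. With noise, a change of speed also changes the volatility, so that the players of one game cannot copy those of the other. They can, however, follow them closely by a strong feedback. To first order in the change of speed, the price of doing so depends only on the population which is followed. We never compute this price. We use monotonicity, with larger changes of speed of both signs, to show that it is almost the same for the two populations.

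Section \ref{sec.prelim} contains the assumptions and the estimates for a single player. In Section \ref{sec.sol} we construct the solution of \eqref{master}. The contraction property and the key estimate are proved in Section \ref{sec.horizon}. Section \ref{sec.cell} introduces the ergodic master equation, and Section \ref{sec.long} contains the main theorem and the counterexamples. The elliptic case is treated in Section \ref{sec.ell}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, assumptions and preliminary estimates}\label{sec.prelim}

\subsection{Notation and assumptions}

Let $\Pk$ be the set of Borel probability measures on $\T^d$, which is compact for the Monge-Kantorovich distance $\dk$. The measures with full support form a dense subset $\Pk_+$. We write $\la\phi,\mu\ra=\int\phi\,d\mu$, $\hat\phi=\phi-\int\phi\,dx$, $\osc\phi=\max\phi-\min\phi$ and $F(m)=F(\cdot,m)$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Functions on $\T^d$ are identified with periodic functions on $\R^d$.

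\medskip
\noindent{\bf Assumptions.} We always suppose the following.
\begin{itemize}
\item[(H)] $H$ is of class $C^2$ and, for some $C>0$ and $\theta\in(0,1)$,
$$
C^{-1}I_d\le D^2_{pp}H(x,p)\le CI_d,\qquad|D_xH(x,p)|\le C(1+|p|)^{1+\theta}.
$$
\item[(FG)] $F,G:\T^d\times\Pk\to\R$ are continuous, Lipschitz in $x$ uniformly in $m$, and monotone:
$$
\la F(m)-F(m'),m-m'\ra\ge0,\qquad\la G(m)-G(m'),m-m'\ra\ge0\qquad\forall m,m'\in\Pk.
$$
\item[($\Sigma$)] $\sigma:\T^d\to\R^{d\times n}$ and $\sigma_0:\T^d\to\R^{d\times n_0}$ are of class $C^{1,1}$. Either noise may be absent ($n=0$ or $n_0=0$).
\end{itemize}
The assumptions of \cite{CP} imply these; in particular the bound on $D_{xx}H$ required there gives ours on $D_xH$, by periodicity. Unless otherwise stated, $C$ denotes a constant which depends on the data, but not on the horizon or on the initial measure.

The Lagrangian is $L(x,v)=\sup_p\{-p\cdot v-H(x,p)\}$. By (H),
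$$
L\ge C^{-1}|v|^2-C,\qquad|L_v|\le C(1+|v|),\qquad|D^2_{vv}L|\le C,\qquad|D_xL|\le C(1+|v|)^{1+\theta}.
$$
We fix $\nu=(1-\theta)/2$ and $q=\max\{4,1/\nu\}$. For random vectors $X,Z,\alpha,\beta$, Taylor's formula and H\"older's inequality give
\begin{equation}\label{taylor}
\E\big[L(X+Z,\beta)-L(X,\alpha)\big]\le\E\big[L_v(X,\alpha)\cdot(\beta-\alpha)\big]+C\|\beta-\alpha\|_2^2+C\|Z\|_q(1+\|\beta\|_2)^{1+\theta}.
\end{equation}

We set $\Sigma=(\sigma,\sigma_0)$ and realize $\BB=(B,W)$ as the canonical process on the product $\Omega=\Omega^1\times\Omega^0$ of two Wiener spaces, with probability $\mathbb P^1\otimes\mathbb P^0$. Let $\A_T$ be the separable Hilbert space of progressively measurable $\R^d$-valued processes with $\E\int_0^T|\alpha_t|^2dt<\infty$. The solution of \eqref{state} starting at $x$ is denoted by $X^{x,\alpha}$, or simply by $X$.

\subsection{Estimates for a single player}

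An \emph{environment} on $[0,T]$ is a pair $(f,g)$ of bounded random functions $f(t,x)$ and $g(x)$, uniformly Lipschitz in $x$, where $f$ is progressively measurable for the filtration of $W$ and $g$ is measurable with respect to $(W_t)_{t\le T}$. Its cost and its value are
$$
J(x,\alpha)=\E\Big[\int_0^T\big(L(X_t,\alpha_t)+f(t,X_t)\big)dt+g(X_T)\Big],\qquad u(x)=\inf_{\alpha\in\A_T}J(x,\alpha).
$$
The map $J$ is continuous on $\T^d\times\A_T$. In this subsection the constants may also depend on the Lipschitz constants of $f$ and $g$.

All our competitors are obtained by pulling a trajectory towards a given one. For $X=X^{x,\alpha}$, $K\ge1$, $|y|\le\sqrt d$ and $|\ep|\le1$, let $Z$ and its linearization $\zeta$ solve
\begin{align}
dZ_t&=-KZ_t\,dt+\big(e^\ep\Sigma(X_t+Z_t)-\Sigma(X_t)\big)d\BB_t,&Z_0&=y,\label{Z}\\
d\zeta_t&=-K\zeta_t\,dt+\big(\ep\Sigma(X_t)+D\Sigma(X_t)\zeta_t\big)d\BB_t,&\zeta_0&=y.\notag
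\end{align}
The process $X+Z$ has drift $\alpha-KZ$ and volatility $e^\ep\Sigma(X+Z)$, and $\zeta$ is linear in $(y,\ep)$.

\begin{Lemma}\label{lem.Z}
There is $K_0\ge1$ such that, for all $K\ge K_0$ and all $t$,
$$
\max\{\|Z_t\|_q,\|\zeta_t\|_q\}\le e^{-Kt/2}|y|+C|\ep|K^{-1/2},\qquad\|Z_t-\zeta_t\|_2\le CK^{-1/2}(|y|^2+\ep^2).
$$
\end{Lemma}

\begin{proof}
Let $r\in\{2,q\}$ and $dY=-KY\,dt+M\,d\BB$, with $|M_t|\le C|Y_t|+h_t$. For $K$ large, It\^o's formula and Young's inequality give
$$
\frac d{dt}\E|Y_t|^r\le-rK\,\E|Y_t|^r+C\,\E\big[|Y_t|^{r-2}(|Y_t|^2+h_t^2)\big]\le-\frac{rK}2\E|Y_t|^r+CK^{1-r/2}\E h_t^r.
$$
Hence
\begin{equation}\label{OU}
\|Y_t\|_r\le e^{-Kt/2}\|Y_0\|_r+CK^{-1/2}\sup_s\|h_s\|_r.
\end{equation}
For $Y=Z$ and $Y=\zeta$ we take $r=q$ and $h=C|\ep|$. For $Y=Z-\zeta$ we take $r=2$ and, since $\Sigma$ is $C^{1,1}$, $h=C(|Z|^2+\ep^2)$.
\end{proof}

\begin{Lemma}\label{lem.lip}
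The value $u$ is $C$-Lipschitz and, for all $(x,\alpha)$ and $t\in[0,T]$,
$$
\E\int_t^{(t+1)\wedge T}|\alpha_s|^2ds\le C\big(1+J(x,\alpha)-u(x)\big).
$$
\end{Lemma}

\begin{proof}
Let $N=1+\sup_t\E\int_t^{(t+1)\wedge T}|\alpha_s|^2ds$. Suppose that at some time $t_1$ a second player is at $X_{t_1}+Z_{t_1}$ modulo $\mathbb Z^d$, with $|Z_{t_1}|\le\delta\le\sqrt d$. From then on let this player use $\alpha-K_0Z$, where $Z$ solves the equation in \eqref{Z} with $\ep=0$ and $K=K_0$. By \eqref{OU}, $\|Z_s\|_q\le\delta e^{-(s-t_1)/2}$. By \eqref{taylor}, and Jensen's inequality on intervals of length one, the extra cost paid after $t_1$ is at most
\begin{equation}\label{extra}
C\delta+C\delta\int_{t_1}^Te^{-(s-t_1)/2}(1+\|\alpha_s\|_2)^{1+\theta}ds\le C\delta N^{1-\nu}.
\end{equation}

Fix $t$ and set $t_1=(t+1)\wedge T$. Use $\alpha$ until $t$, the zero control on $[t,t_1]$, and the above strategy afterwards, with $\delta=\sqrt d$. On $[t,t_1]$ this saves at least $C^{-1}\E\int_t^{t_1}|\alpha_s|^2ds-C$. The total saving cannot exceed $J(x,\alpha)-u(x)$. Taking the supremum over $t$ we find
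$$
N\le C\big(1+J(x,\alpha)-u(x)\big)+CN^{1-\nu},
$$
which gives the energy bound. The Lipschitz bound follows from \eqref{extra} with $t_1=0$ and $\alpha$ almost optimal.
\end{proof}

The next lemma says that an almost optimal control determines the gradient of the value, whatever the environment.

\begin{Lemma}\label{lem.grad}
Let $T=1$ and $K\ge K_0$. To each $(x,\alpha)$ one can associate a vector $p=p_K(x,\alpha)$, which does not depend on the environment, with the following property. If $r:=J(x,\alpha)-u(x)\le1$, then $|p|\le C_K$ and
\begin{equation}\label{super}
u(x+y)\le u(x)+r+p\cdot y+CK^{-\nu}|y|+C_K|y|^2\qquad\text{for }|y|\le1/K.
\end{equation}
The constant $C$ does not depend on $K$.
\end{Lemma}

\begin{proof}
Take $\ep=0$ and define $p$ by $p\cdot y=-K\,\E\int_0^1L_v(X_t,\alpha_t)\cdot\zeta_t\,dt$. By Lemma \ref{lem.lip}, $\E\int_0^1|\alpha_t|^2dt\le C$, so that $|p|\le C_K$. From $x+y$ use the control $\beta=\alpha-KZ$, for which $\|\beta_t\|_2\le\|\alpha_t\|_2+1$. By \eqref{taylor} and Lemma \ref{lem.Z},
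$$
J(x+y,\beta)-J(x,\alpha)\le p\cdot y+C_K|y|^2+C|y|e^{-K/2}+C|y|\int_0^1e^{-Kt/2}(1+\|\alpha_t\|_2)^{1+\theta}dt.
$$
The last integral is at most $CK^{-\nu}$, by H\"older's inequality.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The solution of the master equation}\label{sec.sol}

We define the solution through the game, as is done for the set values of Iseri and Zhang \cite{IZ}. Other notions of equilibrium for degenerate games with a common noise can be found in \cite{CDL,CSS}.

\subsection{Approximate equilibria}

A \emph{population} with horizon $T$ is a Borel probability measure $Q$ on $\T^d\times\A_T$ with finite second moment. We choose versions of $\alpha$ and $X^{x,\alpha}$ which are jointly measurable in $(x,\alpha,t,\omega)$. The flow $m^Q$ and the control cost $\ell(Q)$ are given by
$$
\la\phi,m^Q_t\ra=\int\E\big[\phi(X_t^{x,\alpha})\,\big|\,W\big]dQ(x,\alpha),\qquad\ell(Q)=\int\E\int_0^TL(X^{x,\alpha}_t,\alpha_t)\,dt\,dQ(x,\alpha).
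$$
The flow is adapted to $W$, and $m^Q_0$ is the first marginal of $Q$. Let $J^Q$ and $u^Q$ be the cost and the value of the environment $(F(m^Q_t),G(m^Q_T))$. The \emph{regret} of $Q$ is
$$
R(Q)=\int\big(J^Q(x,\alpha)-u^Q(x)\big)dQ(x,\alpha)\ge0,
$$
and $Q$ is an equilibrium when $R(Q)=0$.

\begin{Definition}\label{def.U}
For $T>0$ and $m\in\Pk$, $\UU(-T,m)$ is the set of uniform limits of sequences $u^{Q_k}$, where the populations $Q_k$ have horizon $T$ and initial measure $m$, and $R(Q_k)\to0$. We denote by $\Gamma_T=\{(m,u):m\in\Pk,\ u\in\UU(-T,m)\}$ the graph of $\UU(-T,\cdot)$.
\end{Definition}

The value of any equilibrium belongs to $\UU$. In particular, if \eqref{master} has a classical solution $U$ as in \cite{CDLL}, the feedback $-H_p(x,D_xU)$ produces an equilibrium by the usual verification argument, and $U(t,\cdot,m)\in\UU(t,m)$.

By Lemma \ref{lem.lip} there is a constant $\Lambda$, fixed from now on, such that all the functions $F(m)$, $G(m)$ and $u^Q$ are $\Lambda$-Lipschitz. For two pairs $z=(m,u)$ and $z'=(m',u')$ in $\Pk\times C(\T^d)$ we set
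$$
\gap(z,z')=\la u'-u,m-m'\ra,\qquad\dist(z,z')=\dk(m,m')+\osc(u-u').
$$
The gap is symmetric. On pairs whose functions are $C$-Lipschitz, it is bounded, and it is Lipschitz for $\dist$ in each argument. A set of pairs is \emph{monotone} if the gap between any two of its elements is nonpositive. It has \emph{full domain} if its projection on $\Pk$ is onto.

In order to cut a game at an intermediate time we need random terminal costs. A \emph{play} on $[0,T]$ is a couple $\pi=(Q,g)$, where $Q$ is a population, $(F(m^Q_t),g)$ is an environment and $g$ is $\Lambda$-Lipschitz. Its cost $J^\pi$, value $u^\pi$ and regret $R(\pi)$ are defined as above. Its initial and final pairs are
$$
z^\pi=(m^Q_0,u^\pi),\qquad\bar z^\pi=(m^Q_T,g).
$$
A population $Q$ is identified with the play $(Q,G(m_T^Q))$. The computation of Lasry and Lions \cite{LL} takes the following form.

\begin{Lemma}\label{lem.dual}
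Let $\pi=(Q,g)$ and $\pi'=(Q',g')$ be plays on $[0,T]$, with flows $m$ and $m'$. Then
\begin{multline}\label{dual}
\int(J^{\pi'}-u^{\pi'})\,dQ+\int(J^\pi-u^\pi)\,dQ'+\E\int_0^T\la F(m_t)-F(m'_t),m_t-m'_t\ra dt\\
=R(\pi)+R(\pi')+\E\gap(\bar z^\pi,\bar z^{\pi'})-\gap(z^\pi,z^{\pi'}),
\end{multline}
and the three terms on the left are nonnegative. In particular, two populations with the same horizon satisfy
\begin{equation}\label{almostmono}
\gap(z^Q,z^{Q'})\le R(Q)+R(Q').
\end{equation}
\end{Lemma}

\begin{proof}
The environments depend only on $W$, so that
$$
\int(J^{\pi'}-J^\pi)\,d(Q-Q')=-\E\int_0^T\la F(m_t)-F(m'_t),m_t-m'_t\ra dt+\E\gap(\bar z^\pi,\bar z^{\pi'}).
$$
This is \eqref{dual}, by the definition of the regrets. For populations the final gap is nonpositive, because $G$ is monotone.
\end{proof}

\subsection{Existence and dynamic programming}

\begin{Proposition}\label{prop.exist}
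For every $T>0$, the graph $\Gamma_T$ is monotone and has full domain.
\end{Proposition}

\begin{proof}
Monotonicity follows from \eqref{almostmono}. To show that $\UU(-T,m_0)$ is not empty we use Minty's method \cite{M}. We regard flows as elements of the Hilbert space
$$
\mathcal H=L^2\big(\Omega^0\times[0,T],\mathbb P^0\otimes(dt+\delta_T);H^{-d}(\T^d)\big).
$$
For $\Pk$-valued elements, strong convergence in $\mathcal H$ means convergence in measure for $\dk$. Let $M=T\max L(\cdot,0)+2T\|F\|_\infty+2\|G\|_\infty+1$. Let $\mathcal C$ be the closure in $\mathcal H\times\R$ of the set of points $w^Q=(m^Q,\ell(Q))$ with $m^Q_0=m_0$ and $\ell(Q)\le M$. Since $w^Q$ is affine in $Q$, the nonempty bounded set $\mathcal C$ is convex, hence weakly compact. For $w=(m,\ell)$ and $w'=(m',\ell')$ in $\mathcal C$ put
$$
\Phi(w,w')=\ell-\ell'+\E\Big[\int_0^T\la F(m_t),m_t-m'_t\ra dt+\la G(m_T),m_T-m'_T\ra\Big].
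$$
Then $\Phi(w,w)=0$ and $\Phi(w,w')+\Phi(w',w)\ge0$. The map $\Phi$ is strongly continuous in $w$, uniformly in $w'$. It is affine and strongly continuous in $w'$, hence weakly continuous in $w'$. Moreover
$$
R(Q)=\sup_{w'\in\mathcal C}\Phi(w^Q,w').
$$
Indeed $\Phi(w^Q,w^{Q'})=\int J^Qd(Q-Q')$, and one approaches the supremum by assigning to each $x$ the first $\delta$-optimal control in a fixed dense sequence of $\A_T$. For $\delta\le1$, comparison with the zero control shows that this population has $\ell\le M$.

Given $w_1,\dots,w_N\in\mathcal C$, apply Kakutani's theorem on their convex hull to the set of maximizers of $\Phi(w,\cdot)$. This gives a point $w$ with $\Phi(w,w_i)\le0$, and thus $\Phi(w_i,w)\ge0$, for all $i$. By weak compactness there is $w\in\mathcal C$ with $\Phi(w',w)\ge0$ for all $w'\in\mathcal C$. For $w_\lambda=(1-\lambda)w+\lambda w'$ we have
$$
0=\Phi(w_\lambda,w_\lambda)=(1-\lambda)\Phi(w_\lambda,w)+\lambda\Phi(w_\lambda,w'),
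$$
so that $\Phi(w_\lambda,w')\le0$. Letting $\lambda\to0$ gives $\Phi(w,w')\le0$ for all $w'$.

If now $w^{Q_k}\to w$ strongly, then $R(Q_k)\to0$. The functions $u^{Q_k}$ are bounded and $\Lambda$-Lipschitz, so a subsequence converges uniformly.
\end{proof}

\begin{Lemma}\label{lem.dpp}
Let $Q$ be a population with horizon $T$, and let $0<s<T$. There is a random population $Q_s$ with horizon $T-s$ and initial measure $m^Q_s$, which depends only on $(W_t)_{t\le s}$, such that the play $\pi_s=(Q|_{[0,s]},u^{Q_s})$ satisfies
$$
z^{\pi_s}=z^Q,\qquad\bar z^{\pi_s}=z^{Q_s},\qquad R(Q)=R(\pi_s)+\E R(Q_s).
$$
\end{Lemma}

Here $Q|_{[0,s]}$ is obtained by restricting the controls to $[0,s]$. We call $\pi_s$ the truncation of $Q$ at time $s$, and we set $\pi_T=Q$.

\begin{proof}
Let $\omega\oplus\omega'$ be the path which follows $\omega$ until time $s$ and has the increments of $\omega'$ afterwards. Set $\alpha^\omega_t(\omega')=\alpha_{s+t}(\omega\oplus\omega')$. By pathwise uniqueness and the independence of the increments (see \cite{CTT}), for almost every $\omega$ the process $X_{s+\cdot}(\omega\oplus\cdot)$ solves \eqref{state} with initial point $X_s(\omega)$ and control $\alpha^\omega$.

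For $\omega=(\omega^1,\omega^0)$, let $Q_s(\omega^0)$ be the law of $(X_s(\omega),\alpha^\omega)$ under $Q\otimes\mathbb P^1$. Its flow is $m^Q_{s+\cdot}(\omega^0\oplus\cdot)$. Therefore
\begin{equation}\label{split}
J^Q(x,\alpha)=J^{\pi_s}(x,\alpha)+\E\big[J^{Q_s}(X_s,\alpha^\omega)-u^{Q_s}(X_s)\big],
\end{equation}
and $u^Q\ge u^{\pi_s}$. Note that $u^{Q_s}=\inf_kJ^{Q_s}(\cdot,\beta_k)$ for a dense sequence $(\beta_k)$ of $\A_{T-s}$, so that $u^{Q_s}$ is measurable. Conversely, continue any control on $[0,s]$ by the first $\beta_k$ which is $\delta$-optimal for $J^{Q_s}(X_s,\cdot)$. The resulting control is square integrable because $L$ is coercive, and \eqref{split} gives $u^Q\le u^{\pi_s}+\delta$. Thus $u^Q=u^{\pi_s}$. Integrating \eqref{split} against $Q$ gives the identity for the regrets.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dependence of the solution on the horizon}\label{sec.horizon}

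\subsection{A contraction property}

For two nonempty sets of pairs we define
$$
\DD(\Gamma,\Gamma')=\sup_{z\in\Gamma,\ z'\in\Gamma'}\big(\gap(z,z')\big)_+^{1/2}.
$$
This quantity is symmetric, and $\DD(\Gamma,\Gamma)=0$ exactly when $\Gamma$ is monotone. For the graphs of two functions $\phi,\phi'$ which do not depend on $m$, one has $\DD^2=\osc(\phi-\phi')$.

\begin{Lemma}\label{lem.triangle}
If $\Gamma'$ has full domain, then $\DD(\Gamma,\Gamma'')\le\DD(\Gamma,\Gamma')+\DD(\Gamma',\Gamma'')$. In particular $\DD$ is a pseudo-distance between monotone graphs of $\Lambda$-Lipschitz functions with full domain.
\end{Lemma}

\begin{proof}
Let $z=(m,u)\in\Gamma$, $z''=(m'',u'')\in\Gamma''$ and $\lambda\in(0,1)$. Choose $z'=(m',u')\in\Gamma'$ with $m'=(1-\lambda)m+\lambda m''$. Then $m-m''=(m-m')/\lambda=(m'-m'')/(1-\lambda)$, and so
$$
\gap(z,z'')=\frac{\gap(z,z')}\lambda+\frac{\gap(z',z'')}{1-\lambda}\le\frac{\DD(\Gamma,\Gamma')^2}\lambda+\frac{\DD(\Gamma',\Gamma'')^2}{1-\lambda}.
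$$
The infimum of the right-hand side over $\lambda$ is $(\DD(\Gamma,\Gamma')+\DD(\Gamma',\Gamma''))^2$.
\end{proof}

\begin{Proposition}\label{prop.contract}
Let $Q,Q'$ be populations with horizons $T,T'$, and let $0<s<\min\{T,T'\}$. Then
\begin{equation}\label{finalgap}
\E\gap(z^{Q_s},z^{Q'_s})\le\big(R(Q)^{1/2}+\DD(\Gamma_{T-s},\Gamma_{T'-s})+R(Q')^{1/2}\big)^2.
\end{equation}
Consequently $\DD(\Gamma_T,\Gamma_{T'})\le\DD(\Gamma_{T-s},\Gamma_{T'-s})$.
\end{Proposition}

\begin{proof}
By \eqref{almostmono}, $\DD(\{z^{Q_s}\},\Gamma_{T-s})\le R(Q_s)^{1/2}$, and likewise for $Q'_s$. Two applications of Lemma \ref{lem.triangle} give, almost surely,
$$
\gap(z^{Q_s},z^{Q'_s})\le\big(R(Q_s)^{1/2}+\DD(\Gamma_{T-s},\Gamma_{T'-s})+R(Q'_s)^{1/2}\big)^2.
$$
Minkowski's inequality and Lemma \ref{lem.dpp} yield \eqref{finalgap}. By Lemma \ref{lem.dual}, applied to the truncations at time $s$,
$$
\gap(z^Q,z^{Q'})\le R(Q)+R(Q')+\E\gap(z^{Q_s},z^{Q'_s}).
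$$
It remains to let the regrets tend to $0$.
\end{proof}

\subsection{Slow variation for large horizons}

\begin{Theorem}\label{thm.slow}
There are constants $C$ and $T_0$ such that
$$
\DD(\Gamma_T,\Gamma_{T+h})^2\le C\,h\,T^{-1/4}\qquad\forall T\ge T_0,\ h\ge0.
$$
\end{Theorem}

We first extend the duality inequality to plays with different horizons. Fix $K\ge K_0$. Given $(x,\alpha)$, let $\xi$ be the process $\zeta$ which corresponds to $y=0$ and $\ep=1$. By Lemma \ref{lem.Z}, $\|\xi_t\|_2\le CK^{-1/2}$. For a population $Q$ we set
$$
A^Q(s)=-\int\E\int_0^sL_v(X_t,\alpha_t)\cdot(2\alpha_t+K\xi_t)\,dt\,dQ(x,\alpha).
$$
This number depends only on $K$ and on $Q|_{[0,s]}$. If $Q$ belongs to a play with regret at most $1$, Lemma \ref{lem.lip} shows that
\begin{equation}\label{Alip}
|A^Q(s)-A^Q(s')|\le CK^{1/2}(1+|s-s'|).
\end{equation}
For $\rho>0$ let $\Theta_\rho$ be the Brownian scaling $(\Theta_\rho\omega)(t)=\rho^{1/2}\omega(t/\rho)$. It acts on $\Omega^1$ and on $\Omega^0$ separately, and preserves both Wiener measures.

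\begin{Proposition}\label{prop.speed}
Let $\pi=(Q,g)$ and $\pi'=(Q',g')$ be plays on $[0,S]$ and $[0,S']$, with $S,S'\ge1$ and regrets at most $1$. Write $S'/S=\rho=e^{2\ep}$ and assume that $\ep^2K\le1$. Then, with $C$ independent of $K$,
\begin{align*}
\gap(z^\pi,z^{\pi'})\le{}&\E\gap(\bar z^\pi,\bar z^{\pi'}\circ\Theta_\rho)+\ep\big(A^Q(S)-A^{Q'}(S')\big)\\
&+C\big(R(\pi)+R(\pi')+|\ep|\big)+CS\big(|\ep|K^{-1/2}+\ep^2K\big).
\end{align*}
\end{Proposition}

\begin{proof}
Denote the flows by $m,m'$ and the values by $u,u'$. Set
$$
\tilde m_t=m'_{\rho t}\circ\Theta_\rho,\qquad\tilde g=g'\circ\Theta_\rho,\qquad\mathcal E=S\big(|\ep|K^{-1/2}+\ep^2K\big).
$$
The map $\alpha'\mapsto\beta=(\alpha'_{\rho t}\circ\Theta_\rho)_t$ is a bijection from $\A_{S'}$ to $\A_S$. This change of time gives
$$
\rho^{-1}u'(x)=\inf_{\beta\in\A_S}\E\Big[\int_0^S\big(L(Y_t,\beta_t)+F(Y_t,\tilde m_t)\big)dt+\rho^{-1}\tilde g(Y_S)\Big],
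$$
where $dY=\rho\beta\,dt+e^\ep\Sigma(Y)\,d\BB$ and $Y_0=x$.

Given $(x,\alpha)\in\T^d\times\A_S$, let $Z$ solve \eqref{Z} with $y=0$, and choose $\beta=\rho^{-1}(\alpha-KZ)$. Then $Y=X+Z$ and $\zeta=\ep\xi$. Since $\rho^{-1}=1-2\ep+O(\ep^2)$, Lemma \ref{lem.Z} gives $\|Z_t\|_q\le C|\ep|K^{-1/2}$ and
\begin{align*}
\|\beta_t-\alpha_t\|_2&\le C|\ep|K^{1/2}(1+\|\alpha_t\|_2),\\
\|\beta_t-\alpha_t+\ep(2\alpha_t+K\xi_t)\|_2&\le C\ep^2K^{1/2}(1+\|\alpha_t\|_2).
\end{align*}
In particular $\|\beta_t\|_2\le C(1+\|\alpha_t\|_2)$. By \eqref{taylor},
\begin{align*}
\E\big[L(Y_t,\beta_t)-L(X_t,\alpha_t)\big]\le{}&-\ep\,\E\big[L_v(X_t,\alpha_t)\cdot(2\alpha_t+K\xi_t)\big]\\
&+C\big(|\ep|K^{-1/2}+\ep^2K\big)(1+\|\alpha_t\|_2^2).
\end{align*}
Replacing $Y$ by $X$ in the terms with $F$ and $\tilde g$ costs at most $CS|\ep|K^{-1/2}$. We integrate against $Q$ and use the bound $\int\E\int_0^S|\alpha_t|^2dt\,dQ\le CS$ from Lemma \ref{lem.lip}. As $\tilde m$ and $\tilde g$ depend only on $W$, we obtain
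$$
\rho^{-1}\la u',m_0\ra\le\ell(Q)+\E\Big[\int_0^S\la F(\tilde m_t),m_t\ra dt+\rho^{-1}\la\tilde g,m_S\ra\Big]+\ep A^Q(S)+C\mathcal E.
$$
Subtracting $\la u,m_0\ra=\int J^\pi dQ-R(\pi)$ gives
\begin{align*}
\la\rho^{-1}u'-u,m_0\ra\le{}&\E\Big[\int_0^S\la F(\tilde m_t)-F(m_t),m_t\ra dt+\la\rho^{-1}\tilde g-g,m_S\ra\Big]\\
&+\ep A^Q(S)+R(\pi)+C\mathcal E.
\end{align*}

Now exchange the two plays, which changes $\ep$ into $-\ep$ and $\Theta_\rho$ into its inverse. In the resulting inequality we compose with $\Theta_\rho$ under the expectation, change $t$ into $\rho t$ and divide by $\rho$. This gives
\begin{align*}
\la u-\rho^{-1}u',m'_0\ra\le{}&\E\Big[\int_0^S\la F(m_t)-F(\tilde m_t),\tilde m_t\ra dt+\la g-\rho^{-1}\tilde g,\tilde m_S\ra\Big]\\
&-\rho^{-1}\ep A^{Q'}(S')+\rho^{-1}R(\pi')+C\mathcal E.
\end{align*}
We add the two inequalities. The terms with $F$ have a nonpositive sum, by monotonicity. Replacing $\rho^{-1}$ by $1$ in front of $\la u',m_0-m'_0\ra$ and of $\la\tilde g,m_S-\tilde m_S\ra$ costs $C|\ep|$, because $u'$ and $\tilde g$ are $C$-Lipschitz. Doing the same in front of $\ep A^{Q'}(S')$ costs $C\ep^2K^{1/2}S\le C\mathcal E$, by \eqref{Alip}.
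\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.slow}]
Since $\DD$ is bounded, we may assume that $h\le T^{1/4}$. Let $Q,Q'$ be populations with horizons $T$ and $T+h$, arbitrary initial measures, and regrets at most $1$. We choose
$$
K=T^{1/2},\qquad\eta=T^{-3/4},
$$
with $T$ large enough for Proposition \ref{prop.speed} to apply below. For $S\le T$ and $|\ep|\le\eta$ we have
\begin{equation}\label{err}
S\big(|\ep|K^{-1/2}+\ep^2K\big)\le2|\ep|T^{3/4}\le2.
\end{equation}

We first claim that
\begin{equation}\label{Aclose}
|A^Q(T)-A^{Q'}(T+h)|\le CT^{3/4}.
\end{equation}
Let $S=e^{-2\eta}T$ and $S'_\pm=e^{\pm2\eta}S\le T$. Apply Proposition \ref{prop.speed}, with $\ep=\pm\eta$, to the truncations of $Q$ at $S$ and of $Q'$ at $S'_\pm$. Their regrets are at most $1$ by Lemma \ref{lem.dpp}, and both gaps are bounded. By \eqref{err},
$$
\mp\eta\big(A^Q(S)-A^{Q'}(S'_\pm)\big)\le C.
$$
The times $S$, $S'_\pm$ and $T+h$ are within $CT^{1/4}$ of $T$. By \eqref{Alip}, the difference $A^Q(S)-A^{Q'}(S'_\pm)$ is therefore within $CT^{1/2}$ of $A^Q(T)-A^{Q'}(T+h)$. The two choices of sign prove \eqref{Aclose}.

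We now apply Proposition \ref{prop.speed} to $Q$ and $Q'$ themselves, with the same $K$. Here
$$
0\le\ep=\tfrac12\log(1+h/T)\le h/T\le\eta,
$$
and the final gap is nonpositive because $G$ is monotone. By \eqref{err} and \eqref{Aclose},
$$
\gap(z^Q,z^{Q'})\le C\big(R(Q)+R(Q')\big)+C\ep T^{3/4}\le C\big(R(Q)+R(Q')\big)+ChT^{-1/4}.
$$
We conclude by letting the regrets tend to $0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The master cell problem}\label{sec.cell}

Adding to $F$ a function of $m$ alone changes the values of the players, but not their strategies. Since we work modulo constants, the ergodic master equation, or master cell problem, takes the form
\begin{equation}\label{cell}
\lambda(m)+\mathcal N[\chi]=F(x,m),\qquad\int_{\T^d}\chi(x,m)\,dx=0,
\end{equation}
where the term $\lambda$, which does not depend on $x$, is left free. As in \cite[Definition 4.1]{CP}, we ask that a weak solution be monotone and be reproduced by the game when it is used as a terminal cost. Let
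$$
\mathcal K=\Big\{(m,\phi):\ m\in\Pk,\ \phi\text{ is $\Lambda$-Lipschitz},\ \int_{\T^d}\phi\,dx=0\Big\},
$$
which is a compact metric space for $\dist$.

\begin{Definition}\label{def.cell}
A weak solution of \eqref{cell} is a closed monotone set $\chi\subset\mathcal K$, with full domain, such that for every $z\in\chi$ and $s>0$ there are plays $\pi_k$ on $[0,s]$ with
$$
R(\pi_k)\to0,\qquad\dist(z^{\pi_k},z)\to0,\qquad\E\dist(\bar z^{\pi_k},\chi)\to0.
$$
\end{Definition}

A weak solution will be constructed in the next section. We show here that it is single-valued at measures with full support.

\begin{Proposition}\label{prop.cell}
Let $\chi$ be a weak solution, and let $(m,\phi),(m,\phi')\in\chi$. Then $D\phi(x)=D\phi'(x)$ at every $x\in\supp m$ where both functions are differentiable. In particular, above $\Pk_+$ the set $\chi$ is the graph of a continuous map $m\mapsto\chi(\cdot,m)\in C(\T^d)$.
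\end{Proposition}

For any $m\in\Pk$ we denote this common gradient, defined Lebesgue almost everywhere on $\supp m$, by $D_x\chi(\cdot,m)$.

\begin{proof}
Let $\pi_k=(Q_k,g_k)$ and $\pi'_k$ be the plays on $[0,1]$ given by Definition \ref{def.cell} for the two pairs. Since $\chi$ is monotone, $\limsup_k\E\gap(\bar z^{\pi_k},\bar z^{\pi'_k})\le0$. Since both initial measures tend to $m$, $\gap(z^{\pi_k},z^{\pi'_k})\to0$. By Lemma \ref{lem.dual}, the nonnegative function
$$
r_k(x,\alpha)=\big(J^{\pi_k}(x,\alpha)-u^{\pi_k}(x)\big)+\big(J^{\pi'_k}(x,\alpha)-u^{\pi'_k}(x)\big)
$$
satisfies $\int r_k\,dQ_k\to0$.

Let $x\in\supp m$. Every open neighborhood $O$ of $x$ has $\liminf_kQ_k(O\times\A_1)\ge m(O)>0$. We can therefore find $(x_k,\alpha_k)$ with $x_k\to x$ and $r_k(x_k,\alpha_k)\to0$. Fix $K\ge K_0$. Lemma \ref{lem.grad} applies to $u^{\pi_k}$ and to $u^{\pi'_k}$, with the same vector $p_K(x_k,\alpha_k)$. If $p$ is a cluster point of these vectors, then both $\psi=\phi$ and $\psi=\phi'$ satisfy
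$$
\psi(x+y)\le\psi(x)+p\cdot y+CK^{-\nu}|y|+C_K|y|^2\qquad\text{for }|y|\le1/K.
$$
At a point of differentiability this forces $|D\psi(x)-p|\le CK^{-\nu}$. Hence $|D\phi(x)-D\phi'(x)|\le2CK^{-\nu}$, and we let $K\to\infty$.

If $m\in\Pk_+$, then $\phi=\phi'$ by Rademacher's theorem and the normalization. Continuity follows from the compactness of $\chi$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The long time behavior}\label{sec.long}

We can now state the main result.

\begin{Theorem}\label{thm.main}
Assume {\rm(H)}, {\rm(FG)} and {\rm($\Sigma$)}, and let $\UU$ be the solution of \eqref{master} given by Definition \ref{def.U}. There is a weak solution $\chi$ of \eqref{cell} with the following properties.
\begin{itemize}
\item[(i)] $\DD(\Gamma_T,\chi)$ is nonincreasing in $T$ and tends to $0$ as $T\to\infty$.
\item[(ii)] For every $m\in\Pk$ and $1\le r<\infty$,
$$
\lim_{t\to-\infty}\ \sup_{u\in\UU(t,m)}\int_{\supp m}|Du(x)-D_x\chi(x,m)|^r\,dx=0.
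$$
\item[(iii)] For every compact set $\mathcal C\subset\Pk_+$,
$$
\lim_{t\to-\infty}\ \sup_{m\in\mathcal C}\ \sup_{u\in\UU(t,m)}\|\hat u-\chi(\cdot,m)\|_\infty=0.
$$
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor.flows}
Assume in addition that $\la F(m)-F(m'),m-m'\ra>0$ for $m\ne m'$. For every $m_0\in\Pk$ there is a $\Pk$-valued process $(m^\infty_t)_{t\ge0}$, adapted to $W$, such that
$$
\lim_{k\to\infty}\E\int_0^s\dk(m^{Q_k}_t,m^\infty_t)\,dt=0\qquad\forall s>0
$$
whenever the populations $Q_k$ start from $m_0$, their horizons $T_k$ tend to $\infty$ and their regrets tend to $0$.
\end{Corollary}

\begin{proof}[Proof of Corollary \ref{cor.flows}]
By (i) and Lemma \ref{lem.triangle}, $\DD(\Gamma_{T_k-s},\Gamma_{T_l-s})\to0$ as $k,l\to\infty$. Apply \eqref{dual} to the truncations of $Q_k$ and $Q_l$ at time $s$. The initial gap vanishes, so \eqref{finalgap} gives
$$
\E\int_0^s\la F(m^{Q_k}_t)-F(m^{Q_l}_t),m^{Q_k}_t-m^{Q_l}_t\ra dt\longrightarrow0.
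$$
By compactness and strict monotonicity, for every $\delta>0$ there is $C_\delta$ such that $\dk(m,m')\le\delta+C_\delta\la F(m)-F(m'),m-m'\ra$. The flows therefore form a Cauchy sequence in $L^1(\Omega^0\times(0,s);\Pk)$. Interlacing two sequences shows that the limit does not depend on $(Q_k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\emph{Step 1: the family $(\Gamma_T)$ is Cauchy.} Write $\DD(T,T')=\DD(\Gamma_T,\Gamma_{T'})$. The normalized graphs $\{(m,\hat u):(m,u)\in\Gamma_T\}$ are subsets of the compact space $\mathcal K$. Hence they form a Cauchy sequence for the Hausdorff distance along some sequence $T_k\to\infty$. Each of them is monotone and the gap is Lipschitz, so that $\DD(T_j,T_k)\to0$ as $j,k\to\infty$.

For $h\ge0$, Lemma \ref{lem.triangle} and Proposition \ref{prop.contract} give
\begin{align*}
\DD(T_j,T_j+h)&\le\DD(T_j,T_k)+\DD(T_k,T_k+h)+\DD(T_k+h,T_j+h)\\
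&\le2\DD(T_j,T_k)+\DD(T_k,T_k+h).
\end{align*}
By Theorem \ref{thm.slow}, the last term vanishes as $k\to\infty$. Thus
$$
\sup_{h\ge0}\DD(T_j,T_j+h)\le2\limsup_{k\to\infty}\DD(T_j,T_k),
$$
and the right-hand side tends to $0$ as $j\to\infty$. This proves that $\DD(T,T')\to0$ as $T,T'\to\infty$.

\medskip
\emph{Step 2: construction of $\chi$.} Let $\chi$ be the set of all $z\in\mathcal K$ such that $\dist(z^{Q_k},z)\to0$ for some populations $Q_k$ whose horizons tend to $\infty$ and whose regrets tend to $0$. This set is closed, and it has full domain by Proposition \ref{prop.exist}. By the compactness of $\mathcal K$,
\begin{equation}\label{attract}
\lim_{\delta\to0}\ \sup\big\{\dist(z^Q,\chi):\ Q\text{ has horizon at least $1/\delta$ and }R(Q)\le\delta\big\}=0.
\end{equation}
For populations $Q,Q'$ with horizons $T,T'$, inequality \eqref{almostmono} and Lemma \ref{lem.triangle} give
$$
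\gap(z^Q,z^{Q'})\le\big(R(Q)^{1/2}+\DD(T,T')+R(Q')^{1/2}\big)^2.
$$
By Step 1, $\chi$ is monotone and $\DD(\Gamma_T,\chi)\le\limsup_{T'\to\infty}\DD(T,T')$, which tends to $0$ as $T\to\infty$. The triangle inequality then shows that $\DD(\Gamma_T,\chi)=\lim_{T'\to\infty}\DD(T,T')$. This limit is nonincreasing in $T$ by Proposition \ref{prop.contract}, and (i) is proved.

Let $z\in\chi$ be obtained from a sequence $Q_k$, fix $s>0$, and let $\pi_k$ be the truncation of $Q_k$ at time $s$. By Lemma \ref{lem.dpp}, $R(\pi_k)\to0$ and $\dist(z^{\pi_k},z)\to0$. Moreover $\bar z^{\pi_k}=z^{(Q_k)_s}$, and the regret of $(Q_k)_s$ tends to $0$ in probability. By \eqref{attract}, $\E\dist(\bar z^{\pi_k},\chi)\to0$. So $\chi$ is a weak solution of \eqref{cell}.

\medskip
\emph{Step 3: convergence of the values and of the gradients.} Let $t_k\to-\infty$, $m_k\to m$ and $u_k\in\UU(t_k,m_k)$. Along a subsequence, $\hat u_k$ converges uniformly to some $\phi$, and $(m,\phi)\in\chi$ by \eqref{attract}. If $m\in\Pk_+$, then $\phi=\chi(\cdot,m)$ by Proposition \ref{prop.cell}. Since $\chi$ is continuous on $\Pk_+$, this proves (iii).

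To prove (ii) it is enough, by Proposition \ref{prop.cell} and dominated convergence, to check that $Du_k\to D\phi$ almost everywhere. Let $x$ be a point where $\phi$ and all the $u_k$ are differentiable, and let $K\ge K_0$. By Lemma \ref{lem.dpp}, $u_k$ is a uniform limit of values of plays on $[0,1]$. Applying Lemma \ref{lem.grad} to almost optimal controls, we see that $u_k$ satisfies \eqref{super} with $r=0$ and some vector $p$. Necessarily $|p-Du_k(x)|\le CK^{-\nu}$, so that
$$
u_k(x+y)\le u_k(x)+Du_k(x)\cdot y+2CK^{-\nu}|y|+C_K|y|^2\qquad\text{for }|y|\le1/K.
$$
Passing to the limit, we find that every cluster point of $Du_k(x)$ is within $2CK^{-\nu}$ of $D\phi(x)$. Since $K$ is arbitrary, the proof is complete. \qed

\subsection{Two counterexamples}

The data in the next statement are smooth and satisfy all the assumptions made on $H$, $F$ and $G$ in \cite{CP}. Only the noise has been removed.

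\begin{Proposition}\label{prop.examples}
Suppose that there is no noise.
\begin{itemize}
\item[(a)] There are data in dimension $1$ for which, if $m$ is the Lebesgue measure, $\UU(-T,m)$ consists of the constant $-\frac1\pi\log(1+\pi^2T^2/4)$. Thus $\UU(t,m)+\lambda t$ is unbounded for every $\lambda$.
\item[(b)] There are data in dimension $2$, a measure $m$ with bounded density and two points $x,x'$ for which $\UU(-T,m)$ consists of a single function $u^T$, and $u^T(x')-u^T(x)=\frac12\cos(2\pi T)$. For these data the convergence in Theorem \ref{thm.main}(iii) is not uniform on $\Pk_+$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Take $L=\frac12(v-\sin^2\pi x)^2$, $F(x,m)=\int\sin(2\pi y)\,dm(y)$ and $G=0$. Since $F$ does not depend on $x$, the regret of $Q$ is $\ell(Q)$. As it tends to $0$, the trajectories approach those of $\dot X=\sin^2\pi X$. Along these, $Y_t=\cot\pi X_t$ equals $Y_0-\pi t$, and
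$$
\frac d{dt}\log(1+Y_t^2)=-\pi\sin(2\pi X_t).
$$
Under the Lebesgue measure $Y_0$ has the standard Cauchy law. By the Poisson formula in the half plane, the mean of $\log(1+(Y_0-s)^2)$ is $\log(4+s^2)$. Integrating in time gives the stated value.

(b) Consider the strips $S_0=\{|x_2|\le1/8\}$ and $S_1=\{|x_2-1/2|\le1/8\}$ in $\T^2$. Let $\psi$ be a smooth function of $x_2$, equal to $0$ on $S_0$ and to $1$ on $S_1$, and let $\varphi(x)=\cos2\pi x_1$. Take
$$
L=\tfrac12|v-e_1|^2,\qquad F=\tfrac12|D\psi(x)|^2,\qquad G(x,m)=\psi(x)\la\varphi,m\ra-\varphi(x)\la\psi,m\ra.
$$
The map $G$ is antisymmetric, hence monotone. Let $m$ have density $4(1+\varphi)\mathbf 1_{S_0}$, and let $Q^*$ be the population which starts from $m$ and uses $\alpha\equiv e_1$. Its terminal cost is $c\psi$, with $c=\frac12\cos2\pi T$. Since $|c|\le\frac12$ and
$$
\psi(X_T)=\psi(x)+\int_0^TD\psi(X_t)\cdot(\alpha_t-e_1)\,dt,
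$$
we have
$$
J^{Q^*}(x,\alpha)\ge c\psi(x)+\frac14\int_0^T|\alpha_t-e_1|^2dt,
$$
with equality when $x\in S_0\cup S_1$ and $\alpha\equiv e_1$. So $Q^*$ is an equilibrium, and its value $u^T$ equals $0$ on $S_0$ and $c$ on $S_1$.

Let $Q$ be any population with horizon $T$. The function $u^T-c\psi$ is Lipschitz and vanishes on $\supp m$. The last inequality and Lemma \ref{lem.dual} therefore give
$$
\int\!\!\int_0^T|\alpha_t-e_1|^2dt\,dQ\le C\big(R(Q)+\dk(m^Q_0,m)\big).
$$
When the right-hand side tends to $0$, $m_T^Q$ tends to $m_T^{Q^*}$, and so $u^Q$ tends to $u^T$. Thus $\UU(-T,m)=\{u^T\}$, and the elements of $\UU(-T,m')$ converge to $u^T$ as $m'\to m$. Since $\Pk_+$ is dense, uniform convergence on $\Pk_+$ would imply that $\hat u^T$ converges, which is false.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The uniformly parabolic case}\label{sec.ell}

In this section there is no common noise and $a=\frac12\sigma\sigma^\top$ is positive definite on $\T^d$. It is then classical, by Schauder's theorem and the uniqueness argument of \cite{LL}, that \eqref{MFG} has a unique solution for every $m_0\in\Pk$. As in \cite{CP}, we set $U(-T,x,m_0)=u(0,x)$. Let
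$$
\varpi(r)=\sup\big\{\|F(m)-F(m')\|_\infty:\ \dk(m,m')\le r\big\}.
$$

\begin{Theorem}\label{thm.elliptic}
In this setting, assume {\rm(H)}, {\rm(FG)}, {\rm($\Sigma$)} and $\int_0^1\varpi(r)\,dr/r<\infty$. There are a constant $\bar\lambda$ and a function $\bar\chi$ such that
$$
U(t,x,m)+\bar\lambda t\to\bar\chi(x,m),\qquad D_xU(t,x,m)\to D_x\bar\chi(x,m)\qquad\text{as }t\to-\infty,
$$
uniformly on $\T^d\times\Pk$. A change of $G$ leaves $\bar\lambda$ unchanged and adds a constant to $\bar\chi$.

Conversely, let $\varpi_0$ be a concave modulus of continuity with $\int_0^1\varpi_0(r)\,dr/r=\infty$. There are data with $a=I_d$ and $\varpi\le\varpi_0$ for which $U+\lambda t$ is unbounded for every $\lambda$.
\end{Theorem}

A weak solution of the ergodic master equation in the sense of \cite{CP} is an admissible terminal cost, and for this terminal cost $U+\bar\lambda t$ does not depend on $t$. Hence Theorem \ref{thm.elliptic} contains \cite[Theorem 5.1]{CP}.

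Since $u(t,\cdot)$ is the value of a deterministic environment, Lemma \ref{lem.lip} gives $|Du|\le\Lambda$. The drift $b=-H_p(x,Du)$ is therefore bounded, and the following standard estimates hold with constants independent of $T$ and $m_0$. On intervals of length one, $u$ and $m$ are $\frac12$-H\"older in time, with values in $C(\T^d)$ and $\Pk$. For $t\le T-1$, $Du(t,\cdot)$ is bounded in a H\"older space \cite{LSU}. For $t\ge1$, the Gaussian bounds \cite{A} give $C^{-1}\le m(t,\cdot)\le C$.

We need an exponential turnpike estimate of the type found in \cite{CLLP,CP,CiP,CMY}. The point of the version below is that it uses no regularity of $F$ with respect to $m$.

\begin{Lemma}\label{lem.turnpike}
Let $(u,m)$ and $(u',m')$ solve the first two equations of \eqref{MFG} on $[0,T]$, with $|Du|,|Du'|\le\Lambda$. Set
$$
e(t)=\dk(m(t),m'(t))+\osc(u(t)-u'(t)),\qquad P(t)=\la u(t)-u'(t),m(t)-m'(t)\ra.
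$$
There are $C,\kappa>0$ such that $e(t)\le C(e^{-\kappa t}+e^{-\kappa(T-t)})$ for $2\le t\le T$. If $P(T)\ge0$, the second exponential can be omitted.
\end{Lemma}

\begin{proof}
For $t\ge1$ let $I=\int|Du-Du'|^2dx$, $w=m'/m$ and $N=\int(w-1)^2m\,dx$. The Lasry-Lions inequality reads
\begin{equation}\label{LLineq}
\frac{dP}{dt}\le-C^{-1}\int|Du-Du'|^2(m+m')\,dx,
\end{equation}
so that $dP/dt\le-C^{-1}I$ for $t\ge1$. The two Fokker-Planck equations give
$$
\frac{dN}{dt}=-2\int m\,aDw\cdot Dw\,dx+2\int m'(b'-b)\cdot Dw\,dx\le-C^{-1}N+CI,
$$
where we used the bounds on the densities and the inequalities of Young and Poincar\'e. Poincar\'e's inequality also gives $|P|\le C(I+N)$. For a small $\delta>0$, the bounded function $Y=P+\delta N$ therefore satisfies
$$
\frac{dY}{dt}\le-C^{-1}(I+N)\le-\gamma|Y|\qquad\text{on }[1,T],
$$
for some $\gamma>0$. It follows that $Y(T)e^{-\gamma(T-t)}\le Y(t)\le Ce^{-\gamma t}$, and hence
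$$
\int_{t-1}^t(I+N)\,ds\le C\big(Y(t-1)-Y(t)\big)\le Ce^{-\gamma t}+C\,P(T)_-\,e^{-\gamma(T-t)}.
$$
By Morrey's inequality and the Lipschitz bound, $e(s)^{d+1}\le C(I(s)+N(s))$. The function $e(\cdot)$ is bounded and $\frac12$-H\"older, so it stays above $e(t)/2$ on a subinterval of $[t-1,t]$ of length $e(t)^2/C$. Thus $e(t)^{d+3}\le C\int_{t-1}^t(I+N)\,ds$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.elliptic}]
We first find a stationary solution. Shift the solution of \eqref{MFG} by $T/2$, subtract a constant from $u$, and let $T\to\infty$ along a subsequence. This gives a solution of the two equations on $\R\times\T^d$. Comparing it with its time translates by Lemma \ref{lem.turnpike}, we see that its density $\bar m$ and its gradient do not depend on time. By the equation, the value function has the form $\bar u(x)-\bar\lambda t$.

Let $\tau\ge2$ and $T\ge2\tau$, let $(u,m)$ solve \eqref{MFG}, and set
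$$
k(T,\tau,m_0)=\int_{\T^d}\big(u(T-\tau,x)-\bar u(x)\big)dx.
$$
We treat the intervals $[T-\tau,T]$, $[\tau,T-\tau]$ and $[0,\tau]$ in turn.

Consider a second solution with horizon $T'\ge T$, the same $G$ and any initial measure, and shift it so that it ends at time $T$. Then $P(T)\ge0$. By Lemma \ref{lem.turnpike}, the two flows are within $Ce^{-\kappa T/2}$ of each other on $[T-\tau,T]$. Since $F$ and $G$ are uniformly continuous, the comparison principle shows that $k(T,\tau,m_0)$ converges as $T\to\infty$, uniformly in $m_0$, to a number $k(\tau)$ which does not depend on $m_0$.

Next we compare $(u,m)$ with the stationary solution on $[\tau,T-\tau]$. Lemma \ref{lem.turnpike} and the comparison principle give
\begin{equation}\label{middle}
\|u(\tau)-\bar u-\bar\lambda(T-2\tau)-k(T,\tau,m_0)\|_\infty\le\delta(\tau):=Ce^{-\kappa\tau}+2\int_\tau^\infty\varpi(Ce^{-\kappa t})\,dt.
\end{equation}
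By the Dini condition, $\delta(\tau)\to0$ as $\tau\to\infty$.

Finally, let $(u',m')$ have horizon $T'\ge T$, the same initial measure $m_0$, and a terminal cost $G'$ which satisfies (FG). We enlarge $\Lambda$ if necessary, and denote by $k'$ the analogue of $k$. Now $P(0)=0$, so \eqref{LLineq} and Lemma \ref{lem.turnpike} give
$$
\int_0^{T/2}\!\!\int|Du-Du'|^2m\,dx\,dt\le-CP(T/2)\le Ce^{-\kappa T/2}.
$$
By Girsanov's theorem and Pinsker's inequality, $\dk(m(t),m'(t))\le Ce^{-\kappa T/4}$ on $[0,\tau]$. The comparison principle on $[0,\tau]$ and \eqref{middle} then yield
\begin{multline*}
\big\|(u(0)-\bar\lambda T)-(u'(0)-\bar\lambda T')-k(T,\tau,m_0)+k'(T',\tau,m_0)\big\|_\infty\\
\le2\delta(\tau)+\tau\,\varpi(Ce^{-\kappa T/4}).
\end{multline*}
Take first $G'=G$, and let $T,T'\to\infty$ and then $\tau\to\infty$. This shows that $U(-T,\cdot,\cdot)-\bar\lambda T$ is uniformly Cauchy, with a limit $\bar\chi$. The gradients converge uniformly by interpolation with the H\"older bound on $Du(0,\cdot)$. For a general $G'$, the same inequality shows that the difference of the two limits is within $2\delta(\tau)$ of the constant $k(\tau)-k'(\tau)$, for every $\tau$. It is therefore constant.

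For the converse take $a=I_d$, $H=\frac12|p|^2$, $G=0$ and $F(x,m)=\varpi_0(|\la\varphi,m\ra|)$, where $\varphi=\cos(2\pi x_1)/2\pi$. Since $\varphi$ is $1$-Lipschitz and $\varpi_0$ is subadditive, $\varpi\le\varpi_0$. As $F$ does not depend on $x$, it is monotone, $Du=0$, and $m$ solves the heat equation. Thus $U(-T,x,m)=0$ when $m$ is the Lebesgue measure, while
$$
U(-T,x,\delta_0)=\int_0^T\varpi_0\big(e^{-4\pi^2t}/2\pi\big)\,dt\longrightarrow\infty.\qedhere
$$
\end{proof}

\end{document}
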